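# NONCONVERGENCE OF THE REDUCED BFGS METHOD ON THE SYMMETRIC EIGENVALUE PROBLEM POSED ON THE ORTHOGONAL GROUP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We apply the reduced BFGS method, with the left-invariant tangent basis, to the minimization of the first diagonal entry of $X^\top HX$ over orthogonal matrices $X$. For every symmetric matrix $H$ of order four with distinct eigenvalues, the method fails from a nonempty open set of initial points and positive definite initial matrices: the eigenvector residual stays away from zero. This happens when each step goes to the first local minimizer along a geodesic, and then also for the DFP update. It also happens with the plain piecewise line-search of Gilbert, updating at every iteration, for all Wolfe constants and every sufficiently large penalty parameter. For matrices of higher order with at least four distinct eigenvalues, we prove that failing initial data exist, but not that they contain an open set. The initial matrices are ill conditioned, and the identity matrix is not covered.

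**Key words.** BFGS update, eigenvalue problem, nonconvergence, orthogonality constraints, piecewise line-search, reduced quasi-Newton, Wolfe's conditions

**AMS subject classifications.** Primary, 90C53; Secondary, 65K05, 65F15

**1. Introduction.** The BFGS method computes a direction $D_k=-B_k^{-1}g_k$ from a gradient $g_k$ and a positive definite matrix $B_k$. After the step $\delta_k=\alpha_kD_k$, it sets $\gamma_k=g_{k+1}-g_k$ and

$$B_{k+1}=B_k+\frac{g_k\otimes g_k}{\langle g_k,D_k\rangle}+\frac{\gamma_k\otimes\gamma_k}{\langle\gamma_k,\delta_k\rangle}.\tag{1.1}$$

Positive definiteness is preserved if the step-size satisfies the Wolfe conditions

$$f_{k+1}\le f_k+\omega_1\alpha_k\langle g_k,D_k\rangle,\qquad \langle g_{k+1},D_k\rangle\ge\omega_2\langle g_k,D_k\rangle .\tag{1.2}$$

Powell [19] showed that these conditions also force convergence on smooth convex functions with bounded level sets.

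Gilbert [9, 10] carried this scheme over to equality constraints. There $g_k$ is the reduced gradient in a field of tangent bases. The search follows a *guiding path*, whose velocity has constant coordinates in these bases, or a discretization of it called the *piecewise line-search* (PLS). His convergence result [10, Proposition 4.2] assumes that $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded. His experiments minimize quadratic functions on a sphere.

One would like to know whether this assumption is only a technicality on problems as simple as these, at least for almost all initial data. We examine the Rayleigh quotient of a symmetric matrix $H$. As observed in [10], a sphere need not have a global field of tangent bases. A classical remedy is to regard the unknown vector as the first column of an orthogonal matrix (see [1, 7]). The problem becomes

$$\min\ f(X)=\tfrac12\,e_1^\top X^\top HXe_1\quad\text{subject to}\quad c(X)=\tfrac12(XX^\top-I)=0 .\tag{1.3}$$

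Its data are quadratic, its feasible set is compact, and its local minimizers are global. The tangent vectors at $X$ are the $XV$ with $V$ skew-symmetric, which gives a canonical global basis.

We prove that the method can fail on (1.3), in a way that persists under perturbation of the initial data. Let $H$ be *any* symmetric matrix of order four with eigenvalues $\lambda_1<\lambda_2<\lambda_3<\lambda_4$. From a nonempty *open set* of pairs $(X_1,B_1)$, the Rayleigh quotients converge to a number strictly between $\lambda_2$ and $\lambda_3$. Theorem 5.1 proves this for exact searches along the guiding paths. Theorem 5.2 proves it for the plain PLS with a large penalty parameter, for all $\omega_1,\omega_2\in(0,1)$, however the acceptable intermediate step-sizes are chosen.

The mechanism is as follows. The level sets between $\lambda_2$ and $\lambda_3$ contain great circles. The iterates travel around one of them, and the small gradient component along the circle is nearly the same at both ends of each step. The negative term in (1.1) then removes curvature in that direction, and the positive term does not restore it. The directions therefore align more and more with the circle. The main work is to show that this regime is attracting.

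Other authors have shown that BFGS can fail without constraints. The examples begin with Powell [20] and continue with Dai [3, 4], Mascarenhas [16, 17], and Diao [5], who allows arbitrary strong Wolfe constants. Liu et al. [15] treat DFP on strongly convex functions. In these works the objective is constructed around a prescribed trajectory, and the failure is established for that trajectory. From [20, 3, 16] we borrow the idea of a self-similar motion, in which some coordinates shrink geometrically while the others do not. Here, however, the objective is given in advance, and we know of no earlier example for an eigenvalue problem.

Positive results in related settings use convexity assumptions [2, 13] or a safeguarded update [14, 12]. Our exact-search method is the Riemannian BFGS method with the exponential map and transport by left translation. That transport is isometric and satisfies the locking condition of [13].

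Three limitations should be noted.

- Openness is proved for order four. In higher order we obtain existence only (Corollary 5.3).
- The solutions of (1.3) are not isolated, since $f$ depends on one column only, and our construction uses the other columns.
- The matrices $B_1$ are far from the identity. With $B_1=I$, the exact-search method reduces to BFGS on the sphere with parallel transport [8], about which we prove nothing.

Section 2 specifies the algorithms. Section 3 proves the stability of a model iteration, and section 4 turns it into a trapping region for the algorithms. The main results are in section 5.

**2. Hypotheses and notation.** Let $\mathcal S$ be the space of skew-symmetric matrices of order $n$, with $\langle V,W\rangle=\frac12\operatorname{tr}V^\top W$. On the open set $\Omega=\{X:\|XX^\top-I\|_2<1/2\}$ we use the tangent basis and the right inverse of $c'(X)$ given by

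$$Z^-(X)V=XV\quad(V\in\mathcal S),\qquad A^-(X)Y=YX^{-\top}\quad(Y=Y^\top).$$

The reduced gradient $g(X)\in\mathcal S$ is defined by

$$\langle g(X),V\rangle=e_1^\top X^\top HXVe_1 .\tag{2.1}$$

If $X$ is orthogonal with first column $x$, then $\|g(X)\|=\|Hx-(x^\top Hx)x\|_2$.

Both algorithms below set $g_k=g(X_k)$ and $D_k=-B_k^{-1}g_k$, and apply (1.1) on $\mathcal S$ at every iteration.

ALGORITHM E (exact search). The point $X_1$ is orthogonal, and $X_{k+1}=X_ke^{\alpha_kD_k}$, where $\alpha_k$ is the first positive local minimizer of $t\mapsto f(X_ke^{tD_k})$.

ALGORITHM P (plain PLS). Fix $\omega_1,\omega_2\in(0,1)$, a norm on the symmetric matrices, and the merit function $\Theta_\sigma=f+\sigma\|c\|$. Start from $X^0=X_k$, and repeat for $j=0,1,\dots$

1. Set $d^j=Z^-(X^j)D_k-A^-(X^j)c(X^j)$.
2. Choose any $h_j>0$ such that $X^{j+1}=X^j+h_jd^j\in\Omega$ and
$$\Theta_\sigma(X^{j+1})\le\Theta_\sigma(X^j)+\omega_1h_j\Theta_\sigma'(X^j;d^j).\tag{2.2}$$
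3. If $\langle g(X^{j+1}),D_k\rangle\ge\omega_2\langle g_k,D_k\rangle$, stop with $X_{k+1}=X^{j+1}$ and $\alpha_k=h_0+\dots+h_j$.

This is the search of [10, section 3.2] with $\tau_k^i=\rho_k^i=1$. The multiplier estimates are bounded on $\Omega$, so for large $\sigma$ the penalty test of [10] never interrupts the search and $\sigma$ stays fixed.

Let $\mathcal K=\{V\in\mathcal S:Ve_1=0\}$. By (2.1), all reduced gradients lie in $\mathcal K^\perp$. The next lemma is a form of the known subspace property of BFGS (see [11]).

LEMMA 2.1. *All directions $D_k$ lie in $\mathcal V=B_1^{-1}\mathcal K^\perp$, which is a complement of $\mathcal K$. The directions and the restrictions of the quadratic forms $B_k$ to $\mathcal V$ obey the BFGS formulas on $\mathcal V$. Every complement of $\mathcal K$, with every positive definite form on it, arises from some $B_1$.*

*Proof.* By (1.1), $B_kV=B_1V$ for $V\in\mathcal K$. Hence $\mathcal V$ is the $B_k$-orthogonal complement of $\mathcal K$ for every $k$, and it contains $D_k$. Restricting $B_kD_k=-g_k$ and (1.1) to $\mathcal V$ gives the second claim. For the last one, take any positive definite form on $\mathcal K$ and declare the two subspaces $B_1$-orthogonal. $\square$

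Until Corollary 5.3, $n=4$ and $H$ has eigenvalues $\lambda_1<\lambda_2<\lambda_3<\lambda_4$. We identify $\mathbb R^4$ with $\mathbb C\oplus\mathbb C$, so that $e_1=(1,0)$. On $\mathbb C$ we write $x\cdot y=\operatorname{Re}(\bar xy)$, and $x\otimes x$ is the map $y\mapsto(x\cdot y)x$.

For an orthogonal $Q$, write the two left blocks of $M=Q^\top HQ$ as

$$M_{11}x=\mu x+\xi\bar x,\qquad M_{21}x=wx+\tilde w\bar x,$$

where $\mu$ is real and $\xi,w,\tilde w$ are complex. Thus $Me_1=(\mu+\xi,\,w+\tilde w)$.

Along $Qe^{tV}$ we have $M'=MV-VM$. If $V=\operatorname{diag}(i\nu_1,i\nu_2)$, this gives

$$\mu'=0,\quad \xi'=-2i\nu_1\xi,\quad w'=i(\nu_1-\nu_2)w,\quad\tilde w'=-i(\nu_1+\nu_2)\tilde w.\tag{2.3}$$

If $V$ has zero diagonal blocks and lower left block $U:x\mapsto u_1x+u_2\bar x$, then $M_{11}'=M_{21}^\top U+U^\top M_{21}$. Hence

$$\xi'=2(\bar wu_2+\tilde w\bar u_1).\tag{2.4}$$

LEMMA 2.2. *There is an orthogonal $Q_*$ at which $\xi=\tilde w=0$, $\mu=\mu_*\in(\lambda_2,\lambda_3)$, and $w=\varrho>0$.*

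*Proof.* By the intermediate value theorem, some $\mu_*\in(\lambda_2,\lambda_3)$ satisfies

$$(\mu_*-\lambda_1)(\lambda_3-\mu_*)=(\mu_*-\lambda_2)(\lambda_4-\mu_*).$$

Call this positive number $\varrho^2$. Take $M_{11}=\mu_*I$, $M_{21}=\varrho I$, and $M_{22}=\operatorname{diag}(\lambda_1+\lambda_3-\mu_*,\ \lambda_2+\lambda_4-\mu_*)$. This symmetric matrix has the eigenvalues of $H$. $\square$

Multiplying $H$, $B_1$, and $\sigma$ by the same positive number does not change the iterates. We therefore assume $\varrho=1$ in the proofs.

**3. The model iteration.** Fix $\omega\in[0,1)$ and put $\theta=1-\omega$. We shall take $\omega=0$ for Algorithm E and $\omega=\omega_2$ for Algorithm P. The map defined here will turn out to be the limit of one BFGS iteration in rescaled variables.

**3.1. Definition and fixed point.** The parameters are a real number $\kappa$ near 1 and a complex number $\Gamma$. The state is $y=(N,\beta,P)$, where $N$ is a positive definite real matrix of order two and $\beta,P\in\mathbb C$. Define

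$$d=-N^{-1}1=a(-1+iq),\qquad p=\operatorname{Re}P,\qquad d_0=-p-\beta\cdot d.\tag{3.1}$$

Then $a>0$. We work where $q>0$ and $d_0>0$. Define $\phi\in(0,\pi/2)$, $\alpha$, $b$, and $E$ by

$$\cos\phi-q\sin\phi=\omega,\qquad\alpha=\phi/d_0,\qquad b=\theta\alpha a,\qquad E=e^{i\phi}.\tag{3.2}$$

The image $\Phi(y)=(N_+,\beta_+,P_+)$ is given by

$$P_+=e^{i\kappa\phi}P+\Gamma\,\frac{\bar d}{d_0}\,I_\kappa(\phi),\qquad I_\kappa(\phi)=\int_0^\phi e^{i\kappa(\phi-t)+it}\,dt,\tag{3.3}$$

$$\beta_+=\bar E\Big[\beta-\frac pa+\frac{(p_+-p)(E-1)}b\Big],\qquad p_+=\operatorname{Re}P_+,\tag{3.4}$$

$$N_+=\bar E\circ\Big[N-\frac{1\otimes1}a+\frac{(E-1)\otimes(E-1)}b\Big]\circ E.\tag{3.5}$$

Since $b=(E-1)\cdot\alpha d$, formula (3.5) is a BFGS update of $N$ followed by a rotation of the axes.

Two changes of variables are useful. The matrix $N-1\otimes1/a$ annihilates $d$, so

$$N=\frac{1\otimes1}a+\ell\,(q+i)\otimes(q+i),\qquad \ell>0.$$

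Also, with $\tilde\beta=\beta-p/a$, we have

$$\frac{\theta\phi}b=\operatorname{Re}[(1+iq)\tilde\beta],\qquad \tilde\beta_+=\bar E\tilde\beta+\frac{(p_+-p)(1-\bar E)}b-\frac{p_+}{a_+}.\tag{3.6}$$

Put $S=\theta/2\in(0,\frac12]$, $C=\sqrt{1-S^2}$, and $z_0=-S+iC$. Let $y_*$ be the state with

$$a=1,\quad q=\frac{1-S}C,\quad\ell=\frac1{\theta(1+q^2)},\quad\tilde\beta=\frac\phi\theta(S-iC),\quad P=-\phi,$$

where $\phi=2\arcsin S$. The following identities are immediate:

$$\begin{gathered}\sin\phi=\theta C,\qquad q\sin\phi=\theta(1-S),\qquad\sin\phi+q\cos\phi=(1+\theta)q,\\ 1+q^2=\frac2{1+S},\qquad\frac{1+iq}{1-iq}=S+iC=\frac{1-\bar E}\theta,\\ \frac{(q+i)^2}{1+q^2}=\frac{E-1}\theta=z_0,\qquad z_0^2=-E.\end{gathered}\tag{3.7}$$

They show that this $\phi$ solves (3.2) and that $(1+iq)\tilde\beta=(\phi/\theta)(1-iq)$. By (3.6), $b=\theta^2$ and $\alpha=\theta$.

Since $I_\kappa(\phi)\ne0$ for $\kappa$ near 1, we can choose $\Gamma$ so that $P_+=P$ at $y_*$. We do so from now on. Then $y_*$ is a fixed point of $\Phi$. Indeed, a matrix $\sum\ell_jx_j\otimes x_j$ is determined by the numbers $\sum\ell_j|x_j|^2$ and $\sum\ell_jx_j^2$. For both $N$ and $N_+$ the first number is $1+1/\theta$. The second numbers are $1+z_0/\theta$ and $\bar E^2(z_0/\theta-E)$, and these agree by (3.7). Finally, (3.6) gives $\tilde\beta_+=\bar E\tilde\beta+\phi=\tilde\beta$.

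PROPOSITION 3.1. *For every $\omega\in[0,1)$ and every $\kappa>1$ sufficiently close to 1, the spectral radius of $\Phi'(y_*)$ is less than one.*

The next two subsections prove this.

**3.2. Linearization.** Consider any solution of the iteration linearized at $y_*$. A dot denotes a variation and a hat a relative variation, so that $\hat a_k=\dot a_k/a$. Unmarked quantities are evaluated at $y_*$. Let $T$ be the forward shift on sequences, and put

$$z=\frac{T-1}\theta,\qquad\chi=\frac{\sin\phi}\phi,\qquad\Delta_\kappa=\frac{(T-e^{i\kappa\phi})(T-e^{-i\kappa\phi})}{\theta^2}.$$

In particular, $\Delta_1=z^2+2Sz+1$. Write $\dot\phi=v\sin\phi$. Differentiating (3.2) gives $\dot q=-(1+\theta)qv$.

We derive four equations for the real sequences $\hat a,\hat b,v,\hat p$.

*The matrix $N$.* The secant equation reads $N_+(\bar E\alpha d)=1-\bar E$. Its scalar product with $d_+$ and its second component give

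$$a_{k+1}(\cos\phi_k-1+q_{k+1}\sin\phi_k)=\frac{\omega b_k}\theta,\qquad\ell_{k+1}b_kJ_k=\theta,$$

where $J_k=1+q_k^2+\omega(q_k-q_{k+1})/\sin\phi_k$. The determinant formula for the BFGS update gives $\ell_{k+1}/a_{k+1}=\theta^2\ell_k/b_k$. Eliminating $\ell$, we get

$$b_kJ_k=\theta^2a_{k+2}J_{k+1}.$$

By (3.7), $\hat J=\frac12(1+\theta)(\omega z-2+\theta)v$. The first and last of these relations therefore linearize to

$$\omega(\hat b-T\hat a)+\theta(1-S)\big[(1+\theta)z+2+\theta\big]v=0,\tag{3.8}$$

$$\hat b-T^2\hat a-S(1+\theta)\,z\,(\omega z-2+\theta)v=0.\tag{3.9}$$

*The vector $\beta$.* Write the relative variation of $\tilde\beta$ as $\hat p+u$, with $u$ complex. The two relations (3.6) give

$$\begin{aligned}\operatorname{Re}[(1-iq)u]&=\big[\chi+(1+\theta)(1-S)\big]v-\hat b-\hat p,\\(T-\bar E)u&=-i\bar E\,v\sin\phi-(1-\bar E)T\hat a.\end{aligned}\tag{3.10}$$

Multiply the second line by $(1-iq)(T-E)/\theta^2$ and take real parts. We have $(1-iq)\bar E=\omega-i(1+\theta)q$ and $(T-E)(1-\bar E)=\theta^2(1+Sz+iCz)$. Hence

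$$\Delta_1\Big(\hat p+\hat b-\big[\chi+(1+\theta)(1-S)\big]v\Big)=(z+1)T\hat a+(1-S)\big[(1+\theta)z+1\big]v.\tag{3.11}$$

*The number $P$.* Since $\bar d/d_0=-b(1+iq)/(\theta\phi)$, formula (3.3) gives

$$(T-e^{i\kappa\phi})\hat P=i\kappa e^{i\kappa\phi}\dot\phi+(1-e^{i\kappa\phi})\Big[\hat b+\frac{i\dot q}{1+iq}+\Big(\frac{I_\kappa'}{I_\kappa}-\frac1\phi\Big)\dot\phi\Big].\tag{3.12}$$

Here $\hat p=\operatorname{Re}\hat P$, because $P$ is real at $y_*$. Multiplying by $(T-e^{-i\kappa\phi})/\theta^2$ and taking real parts, we obtain

$$\Delta_\kappa\hat p=\mathcal L_\kappa(\hat b,v).\tag{3.13}$$

The coefficients of the linear expression $\mathcal L_\kappa$ have degree at most one in $z$ and are smooth in $\kappa$.

For $\kappa=1$ we have $I_1=\phi e^{i\phi}$. The right-hand side of (3.12) then becomes $(1-E)[\hat b-\frac12(1-S)(3+2\theta)v-\frac i2Cv]$, so that

$$\mathcal L_1=(1+Sz)\big[\hat b-\tfrac12(1-S)(3+2\theta)v\big]-\tfrac12C^2zv.$$

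*The determinant.* The signed maximal minors of (3.8)–(3.9), in the unknowns $(\hat a,\hat b,v)$, are $-S\,(n_a,\ Tn_b,\ -2\omega Tz)$, where

$$\begin{aligned}n_a&=(1+\theta)\omega^2z^2+(2-\theta)\big[\theta(1+\theta)z+2+\theta\big],\\ n_b&=(1+\theta)z^2+(2-\theta)\big[\theta(3+2\theta)z+2+\theta\big].\end{aligned}$$

Substituting $(n_a,Tn_b,-2\omega Tz)$ for $(\hat a,\hat b,v)$ turns (3.11) into $\Delta_1\hat p=-TF$ and (3.13) into $\Delta_\kappa\hat p=TG_\kappa$. With $h=2\omega\chi\in[0,2-4S]$, expansion gives

$$\begin{aligned}F={}&(1+2S)z^4+(1+14S+4S^2-16S^3)z^3\\&+(6+2S+8S^2-16S^4)z^2+(8S-8S^3)z+hz\Delta_1,\\ G_1={}&S(1+2S)z^3+(2+3S+6S^2-8S^4)z^2\\&+(3+11S-2S^2-12S^3)z+4-4S^2.\end{aligned}$$

The system (3.8), (3.9), (3.11), (3.13) thus has determinant $\pm ST\mathcal X_\kappa$, where

$$\mathcal X_\kappa=\Delta_\kappa F+\Delta_1G_\kappa .$$

This polynomial has degree six in $z$, with leading coefficient $1+\theta$. Multiplying the system by its adjugate shows that $T\mathcal X_\kappa$ annihilates each of the four sequences.

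Suppose that all roots of $\mathcal X_\kappa$ satisfy $|T|<1$. Then $\hat a,\hat b,v,\hat p$ tend to zero, and so do $\dot q$ and $\dot\ell$. Now, a complex sequence $x_k$ tends to zero if $\operatorname{Re}x_k\to0$ and $x_{k+1}-Kx_k\to0$ for some nonreal $K$. By (3.10) and (3.12), this applies to $(1-iq)u$ and to $\hat P$. Every solution of the linearized iteration then tends to zero. To prove Proposition 3.1, it remains to locate the roots.

**3.3. Location of the roots.** For $\kappa=1$ we have $\mathcal X_1=\Delta_1(F+G_1)$.

*Step 1. The four roots of $F+G_1$ satisfy $|T|<1$.*

The value $z=0$ is not a root. With $\zeta=S+1/z$, the condition $|T|<1$ is equivalent to $\operatorname{Re}\zeta<0$. We have $z^{-4}(F+G_1)=\sum_{j=0}^4r_j\zeta^j$, where

$$\begin{aligned}r_4&=4-4S^2,\\ r_3&=3+3S-2S^2-4S^3+h,\\ r_2&=8-4S-19S^2+6S^3+12S^4-Sh,\\ r_1&=(1-S)\big[1+5S^2+2S^3-4S^4+(1+S)h\big],\\ r_0&=(1-S)\big[1+2S-5S^2-9S^3+6S^4+8S^5-S(1+S)h\big].\end{aligned}$$

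Clearly $r_4,r_3>0$. For $0<S\le\frac12$ and $0\le h\le2-4S$,

$$\begin{aligned}r_0/(1-S)&\ge1-3S^2-5S^3+6S^4+8S^5\ge\tfrac14,\\ 4r_1-r_3&\ge1-7S+22S^2-8S^3-24S^4+16S^5\ge1-7S+14S^2>0,\\ 2r_3-3r_1&\ge3+9S-19S^2-h\ge1+13S-19S^2>0,\\ 4r_2-r_4-16r_0&\ge12-32S+40S^2+88S^3-192S^4-32S^5\ge12-32S+32S^2>0,\\ 6r_2-4r_4-9r_0&\ge23-33S-35S^2+72S^3-63S^4-18S^5\ge23-33S-35S^2+36S^3\ge\tfrac94.\end{aligned}$$

In the first and last lines, the final polynomial decreases on $[0,\frac12]$ and has been evaluated at $\frac12$.

The second and third lines give $r_1/r_3\in(\frac14,\frac23)$. The last two show that the convex function $r_4x^2-r_2x+r_0$ is negative at $x=\frac14$ and $x=\frac23$, hence also at $x=r_1/r_3$. Thus all the $r_j$ are positive and

$$r_1r_2r_3>r_4r_1^2+r_0r_3^2.$$

These are the Routh–Hurwitz conditions for a quartic.

*Step 2. The roots $T=E$ and $T=\bar E$ enter the unit disk when $\kappa$ increases from 1.*

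These roots are simple by Step 1, and $T=E$ corresponds to $z=z_0$. Implicit differentiation of $\mathcal X_\kappa=0$ gives

$$\frac{dT}{d\kappa}=\frac{i\phi E\,F}{F+G_1},\qquad\frac{d|T|}{d\kappa}=-\phi\,\frac{\operatorname{Im}(F\,\overline{G_1})}{|F+G_1|^2},$$

with the polynomials evaluated at $z_0$. Put $R=1+4S-8S^3>0$. Using $\Delta_1(z_0)=0$, we find

$$\begin{aligned}F/z_0^2&=(1-S)(R+4\cos\phi)+iCR,\\ -G_1/z_0^2&=2C^2\cos\phi+iC\big[1+2(1+S)\cos\phi\big].\end{aligned}$$

Therefore

$$\operatorname{Im}(F\,\overline{G_1})=C\big[(1-S)(R+4\cos\phi)+8C^2\cos^2\phi\big]>0.$$

The other four roots remain in the disk by continuity. This proves Proposition 3.1. $\square$

**4. A trapping region.** Fix $\kappa>1$ as in Proposition 3.1. In a suitable norm, $\Phi$ maps every sufficiently small closed ball $\mathcal Y$ centered at $y_*$ into its interior. At $y_*$ we have $p_+=p\ne0$. We can therefore fix $\mathcal Y$ and $\nu>0$ such that

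$$\frac{p^2}a-\frac{(p_+-p)^2}b\ge2\nu\quad\text{on }\mathcal Y.\tag{4.1}$$

When $\omega=0$, we also require

$$\frac1\phi\int_0^\phi(\cos t-q\sin t)\,dt>\frac12\quad\text{on }\mathcal Y.\tag{4.2}$$

This is possible because the left-hand side equals $\sqrt3/\pi$ at $y_*$.

**4.1. Steps near a guiding path.** Let $\varepsilon>0$ be small, and put $\eta=i\varepsilon\bar\Gamma/\kappa$. For $m\in\mathbb C$, let $V^*(m)\in\mathcal S$ have zero diagonal blocks and lower left block

$$x\mapsto(1-\eta)mx+\eta m\bar x.$$

DEFINITION 4.1. *A subspace $\mathcal V\subset\mathcal S$ is* admissible *if it is spanned by a matrix*

$$V_0=\operatorname{diag}\big(i\tilde\kappa/2,\ i(\tilde\kappa/2-1)\big),\qquad|\tilde\kappa-\kappa|\le\varepsilon^2,$$

*and by the range of a real-linear map $m\mapsto V(m)$ such that $V(m)e_1=(0,m)$ and $\|V(m)-V^*(m)\|\le\varepsilon^2|m|$.*

Let $Q$ be orthogonal with $w\ne0$, and let $B$ be a positive definite form on an admissible $\mathcal V$. We use the coordinates $(x_0,x)\mapsto x_0V_0+V(xw/|w|)$ on $\mathcal V$. Define the *scale* $s>0$ and the state $y=(N,\beta,P)$ by

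$$B=\begin{pmatrix}\varepsilon s&\varepsilon\beta^\top\\ \varepsilon\beta&N/s\end{pmatrix},\qquad P=\frac{i\tilde\kappa\,\bar\xi}{2\varepsilon s}.\tag{4.3}$$

Put also $e(Q)=|\mu-\mu_*|+\big||w|-1\big|+|\tilde w|$.

DEFINITION 4.2. *The region $\mathcal R$ is the set of pairs $(Q,B)$ such that $y\in\mathcal Y$ and $e(Q)+s/\varepsilon^2\le\varepsilon^2$.*

In particular, $s\le\varepsilon^4$ on $\mathcal R$. The constants in the symbols $O(\cdot)$ below do not depend on $\varepsilon$, on the admissible subspace, or on the point of $\mathcal R$.

PROPOSITION 4.3. *Let $\varepsilon$ be sufficiently small. Suppose that $(Q,B)\in\mathcal R$ and $\|\tilde g-g(Q)\|\le\varepsilon^2s$. Let $D\in\mathcal V$ be the direction computed from $B$ and $\tilde g$. Let $a,q,d_0,\alpha$ be given by (3.1)–(3.2) at the state $y$.*

(i) *We have $D=d_0V_0+O(\varepsilon)$ and, for $t$ in any fixed bounded interval,*

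$$\langle g(Qe^{tD}),D\rangle=-sa\big[\cos d_0t-q\sin d_0t+O(\varepsilon)\big].\tag{4.4}$$

(ii) *Suppose that $Q_+$ is orthogonal and that*

$$|\tilde\alpha-\alpha|\le\sqrt\varepsilon,\qquad\|Q_+-Qe^{\tilde\alpha D}\|\le\varepsilon^2s,\qquad\|\tilde g_+-g(Q_+)\|\le\varepsilon^2s.$$

*Let $B_+$ be the BFGS update of $B$ with $\delta=\tilde\alpha D$ and $\gamma=\tilde g_+-\tilde g$. Then $(Q_+,B_+)\in\mathcal R$, and its scale satisfies*

$$1-O(\varepsilon)\le s_+/s\le1-\nu\varepsilon.\tag{4.5}$$

*Proof.* By (2.1) and (4.3), the coordinates of the linear form $\tilde g$ are $\big(\varepsilon s(p+O(\varepsilon)),\ 1+O(\varepsilon)\big)$. Write those of $D$ as $(\tilde d_0,s\tilde d)$. The equation $BD=-\tilde g$ becomes

$$\tilde d_0+\beta\cdot\tilde d=-p+O(\varepsilon),\qquad\varepsilon\tilde d_0\beta+N\tilde d=-1+O(\varepsilon).$$

Hence $(\tilde d_0,\tilde d)=(d_0,d)+O(\varepsilon)$ and $D=\tilde d_0V_0+O(s)$.

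Along $Q(t)=Qe^{tD}$, formula (2.3) gives

$$w(t)=e^{i\tilde d_0t}w+O(s),\qquad e(Q(t))\le e(Q)+O(s).$$

Put $P(t)=i\tilde\kappa\bar\xi(t)/(2\varepsilon s)$, with $s$ fixed. We have $\tilde w(t)=O(\varepsilon^2)$ and $i\kappa\bar\eta=\varepsilon\Gamma$. By (2.3) and (2.4),

$$P'(t)=i\tilde\kappa\tilde d_0P(t)+\Gamma\bar d\,e^{id_0t}+O(\varepsilon).$$

Thus $P(t)$ is bounded, and $P(\alpha)=P_++O(\varepsilon)$ by (3.3). The coordinates of $g(Q(t))$ are $\big(\varepsilon s\operatorname{Re}P(t),\ e^{id_0t}+O(\varepsilon)\big)$, which proves (i).

Under the hypotheses of (ii), these estimates give

$$\gamma=\big(\varepsilon s(p_+-p+O(\sqrt\varepsilon)),\ E-1+O(\sqrt\varepsilon)\big),$$

$$-\langle\tilde g,D\rangle=s\big(a+O(\varepsilon)\big),\qquad\langle\gamma,\delta\rangle=s\big(b+O(\sqrt\varepsilon)\big)>0.$$

The first diagonal entry of (1.1) is therefore

$$\varepsilon s_+=\varepsilon s-\varepsilon^2s\Big[\frac{p^2}a-\frac{(p_+-p)^2}b+O(\sqrt\varepsilon)\Big].$$

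With (4.1), this proves (4.5).

After the normalization (4.3), the other two blocks of (1.1) are the brackets in (3.4) and (3.5), up to $O(\sqrt\varepsilon)$. The coordinates attached to $Q_+$ differ from the old ones by a rotation through $\phi+O(\sqrt\varepsilon)$. The new state is thus $\Phi(y)+O(\sqrt\varepsilon)$. It lies in $\mathcal Y$, since $\Phi(\mathcal Y)$ is a compact subset of the interior of $\mathcal Y$. Finally,

$$e(Q_+)+\frac{s_+}{\varepsilon^2}\le e(Q)+\frac s{\varepsilon^2}+O(s)-\frac{\nu s}\varepsilon\le\varepsilon^2.\qquad\square$$

The function $\cos d_0t-q\sin d_0t$ equals $\omega$ at $t=\alpha$. Its derivative is uniformly negative on $[0,\alpha+\sqrt\varepsilon]$. For small $\varepsilon$ and any $\check g$ within $\varepsilon^2s$ of $g(Qe^{tD})$, it follows from (4.4) that

$$\langle\check g,D\rangle-\omega\langle\tilde g,D\rangle\quad\begin{cases}<0&\text{if }0\le t\le\alpha-\frac12\sqrt\varepsilon,\\ >0&\text{if }\alpha+\frac12\sqrt\varepsilon\le t\le\alpha+\sqrt\varepsilon.\end{cases}\tag{4.6}$$

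**4.2. Steps of the piecewise line-search.** Because the constraints are curved, (2.2) forces the pieces to be short. The search therefore has to stop near the step-size $\alpha$ of the model.

PROPOSITION 4.4. *Let $\omega=\omega_2$. There is $K>0$ such that, for every sufficiently small $\varepsilon$ and every $\sigma\ge\sigma_0(\varepsilon)$, an iteration of Algorithm P preserves the conditions*

$$(Q_k,B_k|_{\mathcal V})\in\mathcal R,\qquad\sigma\|c(X_k)\|\le Ks_k.\tag{4.7}$$

*Here $Q_k$ is the orthogonal polar factor of $X_k$, and the subspace $\mathcal V$ of Lemma 2.1 is assumed admissible.*

*Proof.* We drop the index $k$. We denote by $L$ various constants independent of $K$, $\varepsilon$, and $\sigma$.

A point $X\in\Omega$ is within $L\|c(X)\|$ of its polar factor. For large $\sigma$, Proposition 4.3 therefore applies with $\tilde g=g(X^0)$. The map $(V,Y)\mapsto Z^-(X)V+A^-(X)Y$ and its inverse are bounded on $\Omega$. Hence $1/L\le\|d^j\|\le L$, and $h_j\le L$ because $\Omega$ is bounded.

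Put

$$c_j=\|c(X^j)\|,\qquad t_j=\sum_{l<j}h_l,\qquad\Sigma_j=\sum_{l<j}h_lc_l.$$

*Step 1. The inner points follow the guiding path.*

Let $X^r$, $r\ge1$, be an inner point with $t_{r-1}\le\alpha+\frac12\sqrt\varepsilon$. Then $t_r\le L$. Put $\mathcal E=c_0+c_r+\Sigma_r$. Since $c$ is quadratic,

$$c(X^{j+1})=(1-h_j)c(X^j)+\tfrac12h_j^2\,d^j(d^j)^\top.$$

Taking traces and summing gives $\sum_{j<r}h_j^2\le L\mathcal E$.

We also have $\|X^{j+1}-X^je^{h_jD}\|\le L(h_j^2+h_jc_j)$. The matrices $e^{h_jD}$ are orthogonal, so

$$\|X^j-Qe^{t_jD}\|\le L\mathcal E\qquad(0\le j\le r).\tag{4.8}$$

Together with (4.4), this yields $|f(X^j)-f(X^r)|\le L(s+\mathcal E)$.

For $j<r$ we have $\langle g(X^j),D\rangle<0$. For large $\sigma$ it follows that

$$\Theta_\sigma'(X^j;d^j)\le\langle g(X^j),D\rangle+Lc_j-\sigma c_j\le-\tfrac12\sigma c_j.$$

Summing (2.2) from $j$ to $r-1$, we obtain

$$c_r+\tfrac12\omega_1(\Sigma_r-\Sigma_j)\le c_j+L(s+\mathcal E)/\sigma.\tag{4.9}$$

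With $j=0$ and $\sigma$ large, this gives $\mathcal E\le L(K+1)s/\sigma$.

We can thus choose $\sigma_0$, depending on $K$ and $\varepsilon$, so that $\mathcal E\le s$ and $h_j\le\frac12\sqrt\varepsilon$ for $j<r$. By (4.8), we can also arrange that $X^r$, its polar factor, and $Qe^{t_rD}$ are within $\varepsilon^2s$ of each other, and likewise for their reduced gradients.

*Step 2. The search stops near $\alpha$.*

By (4.6), the stopping test fails while $t_r\le\alpha-\frac12\sqrt\varepsilon$. The first $t_r$ beyond $\alpha+\frac12\sqrt\varepsilon$, if it is reached, is at most $\alpha+\sqrt\varepsilon$, and the test succeeds there. Step 1 therefore covers every inner point, and the final step-size is within $\sqrt\varepsilon$ of $\alpha$. Proposition 4.3(ii) gives the first condition in (4.7) at the new iterate.

*Step 3. The constraints remain small.*

Let $r$ be the final index. By (4.9), $c_j\ge c_r-Ls/\sigma$ for all $j<r$. Hence $\Sigma_r\ge t_r(c_r-Ls/\sigma)$, where $1/L\le t_r\le L$. Inserting this in (4.9) with $j=0$ gives

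$$(1+2\tau)\,\sigma c_r\le(K+L)s$$

for some $\tau>0$ independent of $K$, $\varepsilon$, and $\sigma$.

Choose $K\ge L/\tau$. By (4.5), $(1+\tau)s\le(1+2\tau)s_+$ when $\varepsilon$ is small. Then $\sigma c_r\le Ks_+$. $\square$

The proof shows that the inner points stay in a compact subset of $\Omega$. By [10, Proposition 3.8], a search that obeys the safeguards of [10, Assumptions 3.7] is finite unless the merit function tends to $-\infty$ or the inner points tend to the boundary of $\Omega$. With these safeguards, all our searches are therefore finite.

**5. Nonconvergence results.** Let $\varrho$ be the number in Lemma 2.2. We say that a run *stalls* if

$$\|g(X_k)\|\ge\varrho/2\quad\text{for all }k,\qquad c(X_k)\to0,\qquad\lim_{k\to\infty}2f(X_k)\in(\lambda_2,\lambda_3).$$

THEOREM 5.1. *Let $H$ be a symmetric matrix of order four with distinct eigenvalues. There is a nonempty open set of pairs $(X_1,B_1)$, with $X_1$ orthogonal and $B_1$ positive definite, from which Algorithm E stalls. On these runs:*

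(i) *every step satisfies the strong Wolfe conditions for all $\omega_1\in(0,\frac12]$ and $\omega_2\in(0,1)$;*

(ii) *$\|B_k\|$ and $\|B_k^{-1}\|$ grow at least geometrically;*

(iii) *the same points $X_k$ are generated by every update in the convex Broyden class, including DFP.*

THEOREM 5.2. *Let $H$ be as in Theorem 5.1. Let $\omega_1,\omega_2\in(0,1)$ and the norm in $\Theta_\sigma$ be arbitrary. For every sufficiently large $\sigma$, there is a nonempty open set of pairs $(X_1,B_1)$, with $X_1\in\Omega$ and $B_1$ positive definite, from which every run of Algorithm P with finite searches stalls. On these runs, $\|B_k\|$ and $\|B_k^{-1}\|$ grow at least geometrically.*

*Proof of both theorems.* Take $\omega=0$ or $\omega=\omega_2$, respectively. Fix $\varepsilon$ small enough for section 4 and, in the second case, fix $\sigma\ge\sigma_0(\varepsilon)$.

*Step 1. The region has an interior point.*

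Let $\mathcal V^*$ be the admissible subspace with $\tilde\kappa=\kappa$ and $V=V^*$. It is a complement of $\mathcal K$.

By (2.4), the map $Q\mapsto\xi$ is a submersion at $Q_*$. For small $s>0$, we can therefore find $Q=Q_*+O(s)$ at which the number $P$ in (4.3) has its value at $y_*$. Define $B$ by (4.3), using the other components of $y_*$. This form is positive definite for small $\varepsilon$.

For $s$ small enough we have $e(Q)+s/\varepsilon^2<\varepsilon^2$. By Lemma 2.1, $(\mathcal V^*,B)$ comes from a positive definite $B_1^*$.

*Step 2. Nearby initial matrices give admissible subspaces after a rotation.*

Let $B_1$ be near $B_1^*$, and let $\mathcal V=B_1^{-1}\mathcal K^\perp$. For $x=(i\kappa/2,m)$, let $V_x$ be the element of $\mathcal V$ with $V_xe_1=x$. When $B_1=B_1^*$, the second complex component of $V_xx$ is

$$i(\kappa-1-\kappa\eta)\,m.$$

The coefficient is nonzero for small $\varepsilon$. By the implicit function theorem, this component vanishes for some $m$ that depends continuously on $B_1$ and is zero at $B_1^*$.

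Since $V_xx$ is orthogonal to $x$, it is then a multiple of $e_1$. The plane spanned by $e_1$ and $x$ is thus invariant under $V_x$, and so is its orthogonal complement.

Choose a rotation $W$, continuous in $B_1$ and equal to $I$ at $B_1^*$, that fixes $e_1$ and sends $e_2$ to $x/\|x\|_2$. Then $W^\top V_xW=\operatorname{diag}(i\nu_1,i\nu_2)$, with $\nu_1-\nu_2$ near 1. Dividing this matrix by $\nu_1-\nu_2$ shows that $W^\top\mathcal VW$ is admissible for $B_1$ near $B_1^*$.

The substitutions $X\mapsto XW$ and $V\mapsto W^\top VW$ preserve the problem and both algorithms. By continuity, all initial data near $(Q,B_1^*)$ belong to $\mathcal R$ after this substitution. For Algorithm P they also satisfy (4.7), since $c(Q)=0$.

*Step 3. The runs stay in the region.*

For Algorithm P this is Proposition 4.4. For Algorithm E, the search function is analytic, and (4.6) places its first local minimizer within $\sqrt\varepsilon$ of $\alpha$. Proposition 4.3(ii) then applies with exact points and gradients.

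In both cases,

$$s_k\le(1-\nu\varepsilon)^{k-1}s_1,\qquad\|c(X_k)\|=O(s_k).$$

By (4.3), $\|B_k\|$ and $\|B_k^{-1}\|$ grow at least geometrically.

In the region, $\|g(X_k)\|=1+O(\varepsilon^2)$ and $2f(X_k)=\mu_*+O(\varepsilon^2)$. The merit values decrease and $c(X_k)\to0$, so $f(X_k)$ converges. For small $\varepsilon$, the run therefore stalls.

*Step 4. The remaining claims of Theorem 5.1.*

An exact step has $\langle g_{k+1},D_k\rangle=0$. Integrating (4.4) and using (4.2) gives the first inequality in (1.2) with $\omega_1=\frac12$. This proves (i).

Claim (iii) is Dixon's theorem [6]: when $\langle g_{k+1},\delta_k\rangle=0$ at every step, all updates in the convex Broyden class give the same search rays. This is an algebraic property of the vectors $g_k$ and $\delta_k$, so it holds for reduced gradients. The first local minimizer depends only on the ray. $\square$

COROLLARY 5.3. *Let $H$ be symmetric of order $n\ge4$, and let $\lambda_1<\lambda_2<\lambda_3<\lambda_4$ be any four distinct eigenvalues of $H$. There are initial data from which Algorithm E stalls. The same holds for Algorithm P under the conditions on the parameters and searches in Theorem 5.2.*

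*Proof.* Write $H=W\operatorname{diag}(H_4,H')W^\top$, where $W$ is orthogonal and $H_4$ has the four chosen eigenvalues. Consider the points $X=W\operatorname{diag}(Y,I)$, with $Y$ of order four.

At these points the reduced gradient is supported in the leading block of order four, and $c(X)=W\operatorname{diag}(c(Y),0)W^\top$. Choose $B_1$ to leave the subspace of such skew-symmetric matrices invariant. Both algorithms then preserve the form of $X$ and reduce to the algorithms for $H_4$, with the induced norm on the constraints. $\square$

In particular, the Rayleigh quotients can remain above all but the two largest distinct eigenvalues of $H$.

An update criterion of the type proposed by Nocedal and Overton [18] does not prevent the failure. On the runs of Theorem 5.2, the restoration component of $d^0$ is $O(s_k)$, while its tangential component stays away from zero. If $s_1$ is small enough, their ratio is below any prescribed positive multiple of a negative power of $k$, at every iteration.

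**6. Conclusions.** The reduced Wolfe conditions keep the BFGS matrices positive definite, but they do not make the method converge on (1.3). The boundedness assumption in [10, Proposition 4.2] cannot be dropped, even for quadratic data and even after discarding a null set of initial points and matrices. Exact searches do not help, and neither does tuning the Wolfe constants of the PLS.

The argument uses the coupling that $B_1$ introduces between the motion of the first column and the rotation of the other columns. It leaves open whether the method converges when there is no such coupling, as for $B_1=I$. It also leaves open whether the failing data have interior points when $n>4$.

## REFERENCES

[1] R. W. BROCKETT (1991), *Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems*, Linear Algebra Appl., 146, pp. 79–91.

[2] R. H. BYRD AND J. NOCEDAL (1991), *An analysis of reduced Hessian methods for constrained optimization*, Math. Programming, 49, pp. 285–323.

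[3] Y.-H. DAI (2002), *Convergence properties of the BFGS algorithm*, SIAM J. Optim., 13, pp. 693–701.

[4] Y.-H. DAI (2013), *A perfect example for the BFGS method*, Math. Programming, 138, pp. 501–530.

[5] R. DIAO (2026), *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants*, preprint, arXiv:2609.09686.

[6] L. C. W. DIXON (1972), *Quasi-Newton algorithms generate identical points*, Math. Programming, 2, pp. 383–387.

[7] A. EDELMAN, T. A. ARIAS, AND S. T. SMITH (1998), *The geometry of algorithms with orthogonality constraints*, SIAM J. Matrix Anal. Appl., 20, pp. 303–353.

[8] D. GABAY (1982), *Minimizing a differentiable function over a differential manifold*, J. Optim. Theory Appl., 37, pp. 177–219.

[9] J. CH. GILBERT (1991), *Maintaining the positive definiteness of the matrices in reduced secant methods for equality constrained optimization*, Math. Programming, 50, pp. 1–28.

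[10] J. CH. GILBERT (1997), *On the realization of the Wolfe conditions in reduced quasi-Newton methods for equality constrained optimization*, SIAM J. Optim., 7, pp. 780–813.

[11] P. E. GILL AND M. W. LEONARD (2001), *Reduced-Hessian quasi-Newton methods for unconstrained optimization*, SIAM J. Optim., 12, pp. 209–237.

[12] W. HUANG, P.-A. ABSIL, AND K. A. GALLIVAN (2018), *A Riemannian BFGS method without differentiated retraction for nonconvex optimization problems*, SIAM J. Optim., 28, pp. 470–495.

[13] W. HUANG, K. A. GALLIVAN, AND P.-A. ABSIL (2015), *A Broyden class of quasi-Newton methods for Riemannian optimization*, SIAM J. Optim., 25, pp. 1660–1685.

[14] D.-H. LI AND M. FUKUSHIMA (2001), *On the global convergence of the BFGS method for nonconvex unconstrained optimization problems*, SIAM J. Optim., 11, pp. 1054–1064.

[15] B. LIU, Z. WANG, Z. WEN, Y. YUAN, AND L. ZHANG (2026), *On the nonconvergence of the DFP method*, preprint, arXiv:2608.21708.

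[16] W. F. MASCARENHAS (2004), *The BFGS method with exact line searches fails for non-convex objective functions*, Math. Programming, 99, pp. 49–61.

[17] W. F. MASCARENHAS (2014), *The divergence of the BFGS and Gauss Newton methods*, Math. Programming, 147, pp. 253–276.

[18] J. NOCEDAL AND M. L. OVERTON (1985), *Projected Hessian updating algorithms for nonlinearly constrained optimization*, SIAM J. Numer. Anal., 22, pp. 821–850.

[19] M. J. D. POWELL (1976), *Some global convergence properties of a variable metric algorithm for minimization without exact line searches*, in Nonlinear Programming, R. W. Cottle and C. E. Lemke, eds., American Mathematical Society, Providence, RI.

[20] M. J. D. POWELL (1984), *Nonconvex minimization calculations and the conjugate gradient method*, in Numerical Analysis, Lecture Notes in Math. 1066, Springer-Verlag, Berlin, pp. 122–141.
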